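\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\title{High probability derivative bounds for random tanh neural networks of arbitrary width and depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\chara}{\mathbf{1}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rad}{rad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

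\begin{document}

\begin{abstract}
We bound all input derivatives of a Gaussian $\tanh$ network with Xavier initialization, input dimension $n_0$, width $n$, depth $L$ and arbitrary fixed biases. Dick, Feischl and Zehetgruber bounded the square-free derivatives of order $k$ on the unit cube by $C^kk!L^{k-1}$, for widths of order at least $L^3n_0^2(1+\log n_0)$.

Let $p=n_0\log(e+n_0^2/n)+\log(1/\eta)$. We prove that if $n\geq Lp$, then with probability at least $1-\eta$ the derivatives of every order $k\geq1$ are bounded on the cube by $C^kk!\,(p/n)^{1/2}((L+p+\log n)/n)^{(k-1)/2}$. With $p=n_0\log(en)+\log(1/\eta)$ the same holds on all of $\R^{n_0}$. We then remove the width condition: on the cube, the derivatives are bounded uniformly in width and depth, and they decay exponentially in $L/n$. For fixed $n_0$ and $\eta$, lower bounds show that the size of the gradient and the radius of analyticity have the correct dependence on width and depth. The results yield Lipschitz estimates and dimension-independent quasi-Monte Carlo error bounds.
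\end{abstract}

\maketitle

\section{Introduction}

The input derivatives of a neural network control two properties of practical interest. The gradient limits the effect of an adversarial perturbation. Mixed derivatives of higher order determine how well the network is integrated by quasi-Monte Carlo (QMC) rules, and so they enter the analysis of surrogates trained on QMC points.

Layer-by-layer estimates of these derivatives grow exponentially with the depth. For random $\tanh$ networks, Dick, Feischl and Zehetgruber \cite{DFZ} reduced the growth to a polynomial, provided that the width is at least cubic in the depth. We show that the derivatives stay bounded as the depth increases, and that no relation between width and depth is needed for this.

\subsection{Related work.}
Deterministic mixed-derivative bounds under restrictions on the weights are proved in \cite{KKNS}. Longo, Mishra, Rusch and Schwab \cite{LMRS} obtain regularity by extending the network to complex inputs, with conditions on the weights that keep every preactivation in a strip. We use the same strategy, but verify the strip condition probabilistically.

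For random networks, Lipschitz constants in the ReLU case are estimated in \cite{GSTV,DFGSV}. The role of the ratio $L/n$ for gradients at a fixed input is identified in \cite{HN,Hanin}. Gaussian approximations of a network and its derivatives at fixed depth are given in \cite{FHMNP}. Singh and Singh \cite{SS} study the depth dependence of the first three derivatives at infinite width, for a scalar input and a different critical initialization. These works do not give finite-width bounds that are uniform over both the input and the order of the derivative.

The closest result, and the strongest of this kind known to us, is the main theorem of \cite{DFZ}. It states that if
\begin{equation}\label{eq:oldwidth}
n\geq C\bigl(L^3n_0^2(1+\log n_0)+L^2(1+\log(L/\eta))\bigr),
\end{equation}
then with probability at least $1-\eta$ the realization $\cR$ satisfies
\begin{equation}\label{eq:oldbound}
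\sup_{x\in[0,1]^{n_0}}|D^u\cR(x)|\leq C_0|u|!\,(C_1L)^{|u|-1}\prod_{j\in u}\beta_j
\qquad(\emptyset\neq u\subseteq[n_0]).
\end{equation}
Here $D^u=\prod_{j\in u}\partial_j$, and the explicit factors $\beta_j$ are at least $1$ when $n\geq n_0$. The proof combines a majorant series with nets of tangent directions. As noted in \cite{DFZ}, it does not cover repeated derivatives or give a holomorphic extension.

Several of our tools have earlier uses in this area. Gaussian widths are followed through random layers in \cite{GSB}. Gaussian comparison inequalities are applied to networks in \cite{BM} and, for random autoencoders, in \cite{BSSSS}. Complex poles of $\tanh$ networks were studied by Fefferman \cite{Fef}. The recursion in our lower bound is a counterpart, on the imaginary axis, of the variance recursion for critical $\tanh$ networks \cite{RYH}.

\subsection{Setting and main results.}
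The model is that of \cite{DFZ}. Let $n_0,n,L\in\N$ and $\eta\in(0,1)$. Fix arbitrary biases $b^{(\ell)}\in\R^n$ and $b^{\rm out}\in\R$, and set
\[
h_0(x):=x,\qquad h_{\ell+1}(x):=\tanh\bigl(b^{(\ell+1)}+W^{(\ell)}h_\ell(x)\bigr),\qquad
\cR(x):=b^{\rm out}+w\,h_L(x).
\]
The matrices $W^{(0)}\in\R^{n\times n_0}$, $W^{(\ell)}\in\R^{n\times n}$ and the row $w\in\R^{1\times n}$ have independent entries
\[
W^{(0)}_{i,j}\sim\mathcal N\Bigl(0,\frac2{n+n_0}\Bigr),\qquad
W^{(\ell)}_{i,j}\sim\mathcal N\Bigl(0,\frac1n\Bigr)\quad(\ell\geq1),\qquad
w_j\sim\mathcal N\Bigl(0,\frac2{n+1}\Bigr).
\]
It is convenient to define $h_\ell$ for all $\ell$, although $\cR$ uses only $L$ hidden layers.

Write $Q:=[0,1]^{n_0}$, and let $\B$ be the open Euclidean unit ball of $\C^{n_0}$. For $X\subseteq\R^{n_0}$ and $A,B>0$, let $\cH(X;A,B)$ be the class of functions $f:\R^{n_0}\to\R$ which, for every $x\in X$, extend holomorphically to $x+B^{-1}\B$ and satisfy $|f(x+\zeta)-f(x)|\leq A\|\zeta\|_2$ there. The class increases with $A$ and $B$. By Lemma~\ref{lem:cauchy}, its members satisfy
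\begin{equation}\label{eq:cauchy}
\|\nabla^kf(x)\|\leq A\,k!\,B^{k-1},\qquad
|\partial^\nu f(x)|\leq 2A\sqrt{|\nu|!\,\nu!}\,(2B)^{|\nu|-1}
\end{equation}
for all $x\in X$, $k\in\N$ and $\nu\in\N_0^{n_0}\setminus\{0\}$. Here $\|\nabla^kf(x)\|$ is the largest modulus of a $k$th directional derivative along a real unit vector.

\begin{theorem}[Width linear in the depth]\label{thm:wide}
There is a universal constant $C$ with the following property. Let either
\[
X=Q,\quad p=n_0\log\Bigl(e+\frac{n_0^2}{n}\Bigr)+\log\frac1\eta,
\qquad\text{or}\qquad
X=\R^{n_0},\quad p=n_0\log(en)+\log\frac1\eta .
\]
If $n\geq Lp$, then with probability at least $1-\eta$ we have $\cR\in\cH(X;A,B)$, and hence \eqref{eq:cauchy}, with
\[
A=C\sqrt{\frac pn},\qquad B=C\sqrt{\frac{L+p+\log n}{n}}.
\]
\end{theorem}

Condition \eqref{eq:oldwidth}, with a large enough constant, implies $n\geq Lp$ for both choices of $X$. When $n\geq Lp$, both $A$ and $B$ are bounded by a universal constant. The right-hand side of \eqref{eq:oldbound} can therefore be replaced by $C^{|u|}\sqrt{|u|!}$, and the full bound tends to zero as $n\to\infty$.

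\begin{theorem}[No width condition]\label{thm:deep}
There are universal constants $C,c>0$ with the following property. Let $K=(2n_0/\eta)^{Cn_0}$. For all $n,L\in\N$, with probability at least $1-\eta$ we have $\cR\in\cH(Q;A,B)$, and hence \eqref{eq:cauchy}, with
\[
A=\frac{K}{\sqrt n}\,e^{-cL/n},\qquad B=K\sqrt{\frac{\min\{L,n\}+\log n}{n}}.
\]
\end{theorem}

If $n\geq4K^4$, then $A\leq1$ and $B\leq\sqrt L$. So \eqref{eq:oldbound}, with universal constants, holds at every depth once the width exceeds a threshold that depends only on $n_0$ and $\eta$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Suppose that $n\geq n_0$ and all biases vanish. There are a universal $C$ and a constant $c_\eta>0$, depending only on $\eta$, such that with probability at least $1-\eta$,
\[
\|\nabla\cR(0)\|_2\geq c_\eta\sqrt{\frac{n_0}{n}}\,e^{-CL/n},\qquad
\limsup_{k\to\infty}\Bigl(\frac{\|\nabla^k\cR(0)\|}{k!}\Bigr)^{1/k}\geq c_\eta\sqrt{\frac{\min\{L,n\}+n_0+\log n}{n}}.
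\]
\end{theorem}

These are lower bounds for any $A$ and $B$ for which the first inequality in \eqref{eq:cauchy} holds for all $k$. Thus, for fixed $\eta$, both parameters in Theorem~\ref{thm:wide} are optimal up to constants when $X=Q$ and $n\geq n_0^2$. This covers the whole regime \eqref{eq:oldwidth}. In the other cases they are optimal up to the square root of the logarithm that multiplies $n_0$ in $p$. For fixed $n_0$ and $\eta$, both parameters in Theorem~\ref{thm:deep} are optimal up to constant factors and the value of $c$.

We do not claim that the dependence of $K$ on $n_0$ is optimal, or that each individual partial derivative attains its bound. As in \cite{DFZ}, all results concern the network at initialization.

\subsection{Contributions.}
The argument has four parts.
\begin{enumerate}
\item We define a truncated network on all of $\C^{n_0}$. On the real axis it is the original network, and it is holomorphic where the truncations are inactive.
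\item The distance between two truncated trajectories is controlled by a supermartingale. A single chaining argument, applied to all layers together, then shows that the truncations are inactive near $X$. This proves Theorem~\ref{thm:wide}.
\item The Gaussian width of the image of the real cube contracts at rate $1/n$ per layer. We prove that a complex set also contracts once its Gaussian width is below a universal constant. Chaining is then needed only for the first $O(n\log(2n_0/\eta))$ layers, which gives Theorem~\ref{thm:deep}.
\item On imaginary inputs a bias-free $\tanh$ network is a $\tan$ network. Locating its first pole gives the main part of Theorem~\ref{thm:lower}.
\end{enumerate}
These parts occupy Sections~\ref{sec:det}--\ref{sec:lower}. Section~\ref{sec:qmc} treats QMC integration and Lipschitz continuity. The appendix lists the standard results that we use.

\subsection{Notation}
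We write $[s]=\{1,\ldots,s\}$. The letters $C,c$ denote positive universal constants that may change from line to line. Scalar functions act on vectors componentwise, $\odot$ is the componentwise product, and $W_i$ is the $i$th row of $W$. The vector $g$ is always real, standard Gaussian and independent of everything else. For a bounded non-empty $U\subseteq\C^N$ and $y\in\R^N$, put
\[
|y|_U:=\sup_{u\in U}\Bigl|\sum_iy_iu_i\Bigr|,\qquad \omega(U):=\E_g|g|_U,\qquad \rad(U):=\sup_{u\in U}\|u\|_2 .
\]
We call $\omega(U)$ the Gaussian width of $U$. For real $U$ we also use the translation invariant version $\omega_+(U):=\E_g\sup_{u\in U}\langle g,u\rangle$. An $\varepsilon$-net of a set is always a subset of that set.

\section{Derivative bounds from holomorphic extensions}\label{sec:det}

This section is deterministic.

\begin{lemma}\label{lem:cauchy}
Every $f\in\cH(X;A,B)$ satisfies \eqref{eq:cauchy}. Moreover, if $f$ extends holomorphically to $X+R\B$ with $|f(x+\zeta)-f(x)|\leq M$ for all $x\in X$ and $\zeta\in R\B$, then $f\in\cH(X;M/R,1/R)$.
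\end{lemma}
\begin{proof}
We have $|f-f(x)|\leq A/B$ on $x+B^{-1}\B$. Cauchy's estimate on complex lines through $x$ gives the first bound in \eqref{eq:cauchy}. For the second, let $k=|\nu|$ and use the polydisc with radii $B^{-1}\sqrt{\nu_j/k}$ in the variables with $\nu_j>0$. Since $k^k\leq e^kk!$ and $\nu_j^{\nu_j}\geq\nu_j!$,
\[
|\partial^\nu f(x)|\leq AB^{k-1}\nu!\Bigl(\frac{k^k}{\prod_j\nu_j^{\nu_j}}\Bigr)^{1/2}\leq AB^{k-1}e^{k/2}\sqrt{k!\,\nu!}.
\]
The last assertion is the Schwarz lemma on complex lines through $x$.
\end{proof}

For $y\in\R$ let $\widehat y$ be the nearest point of $[-\frac12,\frac12]$. Define the clipped activation $\widetilde\sigma:\C\to\C$ by $\widetilde\sigma(a+\ii y):=\tanh(a+\ii\widehat y)$. Its local Lipschitz constant exceeds $1$ only by a term that is quadratic in the imaginary part.

\begin{lemma}\label{lem:clip}
For all $z,z'\in\C$,
\[
|\widetilde\sigma(z)-\widetilde\sigma(z')|^2\leq\bigl(1+\min\{1,\,4(\im z)^2+4(\im z')^2\}\bigr)|z-z'|^2 .
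\]
\end{lemma}
\begin{proof}
We have $|\cosh(a+\ii y)|^2=\sinh^2a+\cos^2y\geq1-y^2$. For $|y|\leq\frac12$ this gives $|\tanh'(a+\ii y)|^2\leq(1-y^2)^{-2}\leq1+4y^2$. Integrate along the segment between the clipped points, whose length is at most $|z-z'|$.
\end{proof}

For $r>0$ let $P_r$ be the nearest-point projection of $\C^n$ onto the closed convex set $\{u:\|\im u\|_2\leq r\}$. It is $1$-Lipschitz. The \emph{truncated network} is
\[
\widetilde h_0(\zeta):=\zeta,\qquad \widetilde h_{\ell+1}(\zeta):=P_r\,\widetilde\sigma\bigl(b^{(\ell+1)}+W^{(\ell)}\widetilde h_\ell(\zeta)\bigr).
\]
On real inputs, $\widetilde h_\ell=h_\ell$. Given $X\subseteq\R^{n_0}$ and $R>0$, define
\begin{equation}\label{eq:U}
U_\ell:=\{\widetilde h_\ell(x+\zeta)-h_\ell(x):x\in X,\ \zeta\in R\B\}.
\end{equation}
In particular $U_0=R\B$, and $U_\ell$ depends only on $W^{(0)},\ldots,W^{(\ell-1)}$.

\begin{lemma}\label{lem:inactive}
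Suppose that $\max_i|W^{(\ell)}_i|_{U_\ell}\leq\frac12$ and $\rad(U_{\ell+1})<r$ for all $0\leq\ell<m$. Then $\widetilde h_1,\ldots,\widetilde h_m$ are holomorphic on $X+R\B$.
\end{lemma}
\begin{proof}
The weights, the biases and $h_\ell(x)$ are real. By the first assumption, all preactivations on $X+R\B$ therefore have imaginary part in $[-\frac12,\frac12]$, where $\widetilde\sigma=\tanh$. By the second, $\|\im\widetilde h_{\ell+1}\|_2<r$, so $P_r$ has not moved its argument. Hence $\widetilde h_{\ell+1}=\tanh(b^{(\ell+1)}+W^{(\ell)}\widetilde h_\ell)$ on $X+R\B$, and the claim follows by induction.
\end{proof}

\section{High probability bounds for wide networks}\label{sec:wide}

We separate the first layer from the others. For $\ell\geq1$ we have $\widetilde h_\ell=T_\ell\circ H$, where
\[
H(\zeta):=\widetilde\sigma(b^{(1)}+W^{(0)}\zeta),\qquad T_1:=P_r,\qquad
T_{\ell+1}(u):=P_r\,\widetilde\sigma\bigl(b^{(\ell+1)}+W^{(\ell)}T_\ell(u)\bigr).
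\]
The maps $T_\ell:\C^n\to\C^n$ are continuous and independent of $W^{(0)}$. The next two results hold for every $n$.

\begin{lemma}\label{lem:two}
For $u,u'\in\C^n$, $q\geq1$, $m\in\N$ and $t>0$,
\[
\Prob\Bigl(\max_{\ell\in[m]}\|T_\ell(u)-T_\ell(u')\|_2>t\,e^{Cm(r^2+q)/n}\|u-u'\|_2\Bigr)\leq t^{-2q}.
\]
\end{lemma}
\begin{proof}
Condition on $W^{(1)},\ldots,W^{(\ell-1)}$. Put $v=T_\ell(u)$, $v'=T_\ell(u')$, $\Delta_\ell=\|v-v'\|_2$ and $W=W^{(\ell)}$. If $\Delta_\ell=0$, then $\Delta_{\ell+1}=0$. Otherwise let
\[
G_i:=\frac{\sqrt n\,W_i(v-v')}{\Delta_\ell},\qquad
Y_i:=\bigl(1+\min\{1,4(W_i\im v)^2+4(W_i\im v')^2\}\bigr)|G_i|^2 .
\]
The $Y_i$ are i.i.d., and Lemma~\ref{lem:clip} gives $\Delta_{\ell+1}^2\leq\overline Y\Delta_\ell^2$ with $\overline Y=\frac1n\sum_iY_i$.

The variable $|G_i|^2$ is a convex combination of two squared standard normal variables. Hence $\E|G_i|^2=1$, $\E|G_i|^4\leq3$ and $\E e^{Y_i/8}\leq\E e^{|G_i|^2/4}\leq\sqrt2$. Since $\|\im v\|_2,\|\im v'\|_2\leq r$, the Cauchy--Schwarz inequality gives $\E Y_i\leq1+24r^2/n$. Taylor's formula gives $\E e^{sY_i}\leq\exp(s\E Y_i+Cs^2)$ for $0\leq s\leq1/16$. For $q\leq n/16$ we obtain
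\[
\E\overline Y^q\leq\E e^{q(\overline Y-1)}\leq e^{Cq(r^2+q)/n}.
\]
For $q>n/16$, put $\theta=16q/n$. Then $\E\overline Y^q\leq\theta^q\,\E e^{q\overline Y/\theta}\leq\theta^q2^n\leq e^{Cq^2/n}$. In both cases $\Delta_\ell^{2q}e^{-C(\ell-1)q(r^2+q)/n}$ is a non-negative supermartingale. Since $\Delta_1\leq\|u-u'\|_2$, Ville's inequality \eqref{eq:ville} proves the claim.
\end{proof}

\begin{proposition}\label{prop:chain}
Let $S\subseteq\C^n$ be deterministic, and let $\rho>0$, $p\geq1$, $m\in\N$ and $\delta\in(0,1)$. Suppose that for every $j\in\N_0$ the set $S$ has a $\rho4^{-j}$-net $S_j$ with $|S_j|\leq e^{p(j+1)}$. Define
\[
V_{\ell,j}:=\{T_\ell(u)-T_\ell(u'):u,u'\in S,\ \|u-u'\|_2\leq\rho4^{-j}\},\qquad
\Gamma:=C\delta^{-1/p}e^{Cm(r^2+p)/n}.
\]
With probability at least $1-\delta$, for all $\ell\in[m]$ and $j\in\N_0$,
\[
\rad(V_{\ell,j})\leq\Gamma\rho\,2^{-j},\qquad \omega(V_{\ell,j})\leq\Gamma\rho\,2^{-j}\sqrt p .
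\]
\end{proposition}
\begin{proof}
Let $E_k$ be the set of ordered pairs of points of $S_k\cup S_{k+1}$ at distance at most $3\rho4^{-k}$. Then $|E_k|\leq4e^{2p(k+2)}\leq e^{6p(k+1)}$. Apply Lemma~\ref{lem:two} to each pair in $E_k$, with $q=20p$ and $t=\delta^{-1/p}(4/3)^{k+1}$. Since $t^{-2q}\leq\delta e^{-11p(k+1)}$, the failure probabilities over all $k\geq0$ sum to at most $\delta$. Outside these failures, the sets $I_{\ell,k}:=\{T_\ell(u)-T_\ell(u'):(u,u')\in E_k\}$ satisfy
\[
\rad(I_{\ell,k})\leq\Gamma_0\rho\,3^{-k}\quad(\ell\in[m],\ k\geq0),\qquad \Gamma_0:=4\delta^{-1/p}e^{Cm(r^2+p)/n}.
\]

Let $u,u'\in S$ be at distance at most $\rho4^{-j}$, and let $u_k,u_k'$ be nearest points in $S_k$. Then $(u_j,u_j')\in E_j$, and $(u_{k+1},u_k)$ and $(u_k',u_{k+1}')$ lie in $E_k$. By telescoping and continuity, $T_\ell(u)-T_\ell(u')$ is a sum containing at most three elements of each $I_{\ell,k}$, $k\geq j$. With Lemma~\ref{lem:gauss}(a) it follows that
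\[
\rad(V_{\ell,j})\leq3\Gamma_0\rho\sum_{k\geq j}3^{-k},\qquad
\omega(V_{\ell,j})\leq C\Gamma_0\rho\sqrt p\sum_{k\geq j}3^{-k}\sqrt{k+1}.
\]
Both sums are at most $C2^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Set
\[
\Lambda:=L+p+\log n,\qquad \rho:=\sqrt{n/\Lambda},\qquad r:=\sqrt{n/L}.
\]
Since $n\geq Lp$ and $p\geq n_0$, we have $\frac12\leq\rho\leq r$. By \eqref{eq:W0}, $\|W^{(0)}\|_{2\to2}\leq4$ except with probability $e^{-n-n_0}\leq\eta/4$. Fix such a matrix $W^{(0)}$ in Steps 1 and 2. Then $H$ is $6$-Lipschitz. Let $S:=H(X+\rho\B)$.

\emph{Step 1: nets.} We claim that $S$ has a $\rho4^{-j}$-net with at most $e^{C_*p(j+1)}$ points, for a universal $C_*\geq1$.

Let $X=Q$. Then $X+\rho\B$ lies in a ball of radius $\sqrt{n_0}+\rho$ in $\R^{2n_0}$. Lemma~\ref{lem:cover}(a) gives a net whose cardinality has logarithm at most $Cn_0(j+1)+Cn_0\log(1+n_0/\rho^2)$. Put $a=e+n_0^2/n$. We have $n_0L/n\leq1$, $n_0p/n\leq ap/n_0$ and $n_0\log(n)/n\leq2n_0/\sqrt n\leq a$. Therefore
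\[
n_0\log(1+n_0/\rho^2)\leq n_0\log(3ap/n_0)\leq n_0\log a+3p\leq4p .
\]

Let $X=\R^{n_0}$. A coordinate of $H(x+\ii y)$ has the form $(t+\ii\tan\theta)/(1+\ii t\tan\theta)$. Here $t$ is the corresponding coordinate of $h_1(x)$, and $\theta\in[-\frac12,\frac12]$ depends only on $y$. The derivative in $t$ has modulus at most $1+\tan^2\theta\leq2$, so
\[
\|H(x+\ii y)-H(x'+\ii y')\|_2\leq2\|h_1(x)-h_1(x')\|_2+6\|y-y'\|_2 .
\]
Divide $[-1,1)$ into $N=\lceil16\sqrt n\,4^j\rceil$ equal half-open intervals. Classify $x$ by the intervals that contain the coordinates of $h_1(x)$. The class is determined by $n(N-1)$ affine inequalities in $x$, so there are at most $(nN)^{n_0}$ classes by Lemma~\ref{lem:cover}(b). Within a class, $2\|h_1(x)-h_1(x')\|_2\leq4\sqrt n/N\leq\rho4^{-j}/2$. Take one $x$ from each class, and take $y$ from a $\rho4^{-j}/12$-net of the open real ball of radius $\rho$. This gives a net of $S$ with at most $(nN)^{n_0}(1+24\cdot4^j)^{n_0}$ points, which proves the claim.

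\emph{Step 2: chaining.} Apply Proposition~\ref{prop:chain} with $C_*p$ in place of $p$, $m=L$ and $\delta=\eta/4$. The constant $\Gamma$ is bounded by a universal constant, because $Lr^2=n$, $Lp\leq n$ and $p\geq\log(e/\eta)$. Let $j$ be a universal integer, chosen below, and use $R:=\rho4^{-j}/6$ in \eqref{eq:U}. Then $U_\ell\subseteq V_{\ell,j}$ for $\ell\geq1$. With total probability at least $1-\eta/2$ we thus have
\begin{equation}\label{eq:Ubound}
\rad(U_\ell)\leq C\rho\,2^{-j},\qquad\omega(U_\ell)\leq C\rho\,2^{-j}\sqrt p\qquad(0\leq\ell\leq L),
\end{equation}
with $C$ independent of $j$. The case $\ell=0$ follows from $\omega(R\B)\leq R\sqrt{n_0}$.

\emph{Step 3: removing the truncation.} The matrix $W^{(\ell)}$ is independent of $U_\ell$, the row $w$ is independent of $U_L$, and all weights have variance at most $2/n$. Apply Lemma~\ref{lem:gauss}(b) conditionally to each row. With probability at least $1-\eta/2$, for all $i\in[n]$ and $0\leq\ell<L$,
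\begin{align*}
|W_i^{(\ell)}|_{U_\ell}&\leq\sqrt{2/n}\,\bigl(\omega(U_\ell)+\rad(U_\ell)\sqrt{2\log(4nL/\eta)}\bigr),\\
|w|_{U_L}&\leq\sqrt{2/n}\,\bigl(\omega(U_L)+\rad(U_L)\sqrt{2\log(4/\eta)}\bigr).
\end{align*}
Together with \eqref{eq:Ubound}, this gives $|W_i^{(\ell)}|_{U_\ell}\leq C2^{-j}\rho\sqrt{\Lambda/n}=C2^{-j}$ and $|w|_{U_L}\leq C\rho\sqrt{p/n}$. Choose $j$ so large that $C2^{-j}\leq\frac12$, both here and in \eqref{eq:Ubound}. By Lemma~\ref{lem:inactive}, $b^{\rm out}+w\widetilde h_L$ is a holomorphic extension of $\cR$ to $X+R\B$. Now apply Lemma~\ref{lem:cauchy} with $M=C\rho\sqrt{p/n}$, noting that $\rho/R$ is a universal constant.
\end{proof}

\section{High probability bounds for networks of arbitrary depth}\label{sec:deep}

The constant in Proposition~\ref{prop:chain} grows exponentially in $m/n$, so very deep networks need another argument. We show that a random layer contracts the Gaussian width of a small complex set. The main point is to absorb the quadratic Taylor term of $\tanh$, which is present when the real preactivations are non-zero. For this we use that $\tanh'$ is then smaller than $1$.

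In the next three lemmas, $W$ is an $n\times n$ matrix with i.i.d.\ $\mathcal N(0,1/n)$ entries, and $U\subseteq\C^n$ is a fixed bounded set. For a random vector $\lambda\in\R^n$, which may depend on $W$, put
\[
\Psi(\lambda):=\E\,\omega(\lambda\odot WU)=\E\Bigl|\sum_ig_i\lambda_iW_i\Bigr|_U .
\]
By Lemma~\ref{lem:gauss}(c), $\Psi$ is subadditive, positively homogeneous and non-decreasing in each $|\lambda_i|$. If $\lambda$ is independent of $W$, conditioning on $(\lambda,g)$ gives
\begin{equation}\label{eq:indep}
\Psi(\lambda)=\frac{\E\|\lambda\odot g\|_2}{\sqrt n}\,\omega(U)\leq\Bigl(\frac1n\sum_i\E\lambda_i^2\Bigr)^{1/2}\omega(U).
\end{equation}
We first extend this inequality to multipliers that depend on the rows of $W$.

\begin{lemma}\label{lem:mult}
Let $\mu\in\R^n$ be deterministic. For each $i$, let $\lambda_i$ be a measurable function of $W_i$ with $\E\lambda_i^4\leq M^4$. Then $\Psi(\mu\odot\lambda)\leq CMn^{-1/2}\|\mu\|_2\,\omega(U)$.
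\end{lemma}
\begin{proof}
We may assume $M=1$. Let $k_i:=\lfloor|\lambda_i|\rfloor+1$ and $\pi_{i,k}:=\Prob(k_i=k)$. Then $\E k_i^2\leq4$, and $\pi_{i,k}\leq(k-1)^{-4}$ for $k\geq2$. If $\pi_{i,k}>0$, the law of $\sqrt nW_i$ given $k_i=k$ has relative entropy $\log(1/\pi_{i,k})$ with respect to the standard Gaussian law. By Theorem~\ref{thm:T2} we can construct, independently for each $i$, a row $W_i'$ whose law given $k_i=k$ is $\mathcal N(0,I/n)$ and which satisfies
\[
\E\bigl[\|W_i-W_i'\|_2^2\bigm|k_i=k\bigr]\leq\frac2n\log\frac1{\pi_{i,k}}.
\]
The matrix $W'$ has the law of $W$ and is independent of $(k_1,\ldots,k_n)$. Since $x\log(1/x)\leq Cx^{7/8}$ on $[0,1]$,
\[
\E\bigl[k_i^2\|W_i-W_i'\|_2^2\bigr]\leq\frac Cn\sum_{k\geq1}k^2\pi_{i,k}^{7/8}\leq\frac Cn .
\]
By monotonicity and Lemma~\ref{lem:gauss}(a),
\[
\Psi(\mu\odot\lambda)\leq\E\Bigl|\sum_ig_i\mu_ik_iW_i'\Bigr|_U+2\omega(U)\,\E\Bigl\|\sum_ig_i\mu_ik_i(W_i-W_i')\Bigr\|_2 .
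\]
The first term is at most $2n^{-1/2}\|\mu\|_2\,\omega(U)$ by \eqref{eq:indep}. The norm in the second term has second moment $\sum_i\mu_i^2\,\E[k_i^2\|W_i-W_i'\|_2^2]\leq C\|\mu\|_2^2/n$.
\end{proof}

Now fix $b\in\R^n$ and $v\in[-1,1]^n$, and write
\[
a:=b+Wv,\quad D:=\tanh'(a),\quad \mu_i:=|\tanh b_i|,\quad
\bar\mu:=\frac{\|\mu\|_2}{\sqrt n},\quad s:=\frac{\|v\|_2}{\sqrt n},\quad \theta:=\frac1n+\bar\mu^2+s^2 .
\]

\begin{lemma}\label{lem:linear}
We have $\Psi(D)\leq(1-c\theta)\,\omega(U)$.
\end{lemma}
\begin{proof}
We prove the bound with each of $1/n$, $\bar\mu^2$ and $s^2$ in place of $\theta$. Averaging the three bounds gives the lemma.

First, $0\leq D_i\leq1$. By \eqref{eq:indep} and \eqref{eq:chi}, $\Psi(D)\leq\Psi((1,\ldots,1))\leq(1-c/n)\omega(U)$.

Second, let $\epsilon_i$ be uniform random signs, independent of each other and of $(g,W)$. Replacing $(g_i,W_i)$ by $(\epsilon_ig_i,\epsilon_iW_i)$ preserves the joint law and the products $g_iW_i$. Hence $\Psi(D)=\Psi(D')$ with $D_i'=\tanh'(b_i+\epsilon_iW_iv)$. Let $\xi_i$ be the indicator that $\epsilon_i$ equals the sign of $b_iW_iv$, where the sign of $0$ is $+1$. The $\xi_i$ are independent fair bits, and they are independent of $W$. If $\xi_i=1$, then $|b_i+\epsilon_iW_iv|\geq|b_i|$. Thus $0\leq D_i'\leq1-\mu_i^2\xi_i$, and \eqref{eq:indep} gives
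\[
\Psi(D)\leq(1-\bar\mu^2/2)^{1/2}\omega(U)\leq(1-\bar\mu^2/4)\,\omega(U).
\]

Third, suppose $s>0$ and let $\alpha\in(0,1)$. Since $a_i\sim\mathcal N(b_i,s^2)$, the indicator $\lambda_i$ of the event $\{|a_i|\leq\alpha s\}$ has mean at most $\alpha$. With $\kappa=\tanh^2(\alpha s)$ we have $D_i\leq1-\kappa+\kappa\lambda_i$. Lemma~\ref{lem:mult} yields
\[
\Psi(D)\leq(1-\kappa+C\alpha^{1/4}\kappa)\,\omega(U).
\]
Choose a universal $\alpha$ with $C\alpha^{1/4}\leq\frac12$. Since $s\leq1$, we have $\kappa\geq cs^2$, and the third bound follows.
\end{proof}

\begin{lemma}\label{lem:step}
There is a universal $\varepsilon_0\in(0,1)$ such that the following holds if $\omega(U)\leq\varepsilon_0$. On the event $\cG:=\{\max_i|W_i|_U\leq\frac12\}$, define $U':=\{\tanh(a+Wu)-\tanh(a):u\in U\}$. Then
\[
1-\Prob(\cG)\leq\frac{C\omega(U)}{n},\qquad \E\bigl[\omega(U')\chara_\cG\bigr]\leq e^{-c/n}\omega(U).
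\]
\end{lemma}
\begin{proof}
Write $\omega=\omega(U)$ and $\tau_i=|W_i|_U$. Lemma~\ref{lem:gauss}(b) gives $(\E\tau_i^8)^{1/8}\leq C\omega/\sqrt n$. Hence $1-\Prob(\cG)\leq16\sum_i\E\tau_i^4\leq C\omega^4/n\leq C\omega/n$.

On $\cG$, consider the remainder $\phi_i(z):=\tanh(a_i+z)-\tanh(a_i)-D_iz$ on the disc $|z|\leq\tau_i$. On this disc $|\tanh(a_i+z)-\tanh a_i|\leq2\tau_i$ by Lemma~\ref{lem:clip}. Therefore
\[
|\phi_i'(z)|=|\tanh^2(a_i+z)-\tanh^2a_i|\leq4\tau_i(|\tanh a_i|+\tau_i)\leq4\tau_i(\mu_i+|W_iv|+\tau_i)=:\lambda_i .
\]
By Lemma~\ref{lem:gauss}(e), $\omega(U')\leq\omega(D\odot WU)+8\,\omega(\lambda\odot WU)$ on $\cG$.

The $L^4$ norms of $\tau_i$, $\tau_i|W_iv|$ and $\tau_i^2$ are at most $C\omega/\sqrt n$, $Cs\omega/\sqrt n$ and $C\omega^2/n$, respectively. Applying Lemma~\ref{lem:mult} to the three terms of $\lambda$ gives
\[
\Psi(\lambda)\leq C\Bigl(\frac{(\bar\mu+s)\,\omega}{\sqrt n}+\frac{\omega^2}{n}\Bigr)\omega\leq C\varepsilon_0\theta\,\omega .
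\]
With Lemma~\ref{lem:linear} we obtain $\E[\omega(U')\chara_\cG]\leq(1-c\theta+C\varepsilon_0\theta)\omega$. Choose $\varepsilon_0$ small and use $\theta\geq1/n$.
\end{proof}

\begin{proposition}\label{prop:stable}
Let $m\in\N$, and fix $v_m\in[-1,1]^n$ and a bounded set $Z_m\subseteq\C^n$. For $\ell\geq m$, as long as $\max_i|W_i^{(\ell)}|_{Z_\ell}\leq\frac12$, define
\[
v_{\ell+1}:=\tanh\bigl(b^{(\ell+1)}+W^{(\ell)}v_\ell\bigr),\qquad
Z_{\ell+1}:=\tanh\bigl(b^{(\ell+1)}+W^{(\ell)}(v_\ell+Z_\ell)\bigr)-v_{\ell+1}.
\]
With probability at least $1-C\omega(Z_m)$, the recursion never stops and $\omega(Z_\ell)\leq e^{-c(\ell-m)/n}$ for all $\ell\geq m$.
\end{proposition}
\begin{proof}
Take $c$ and $\varepsilon_0$ from Lemma~\ref{lem:step}, and put $M_\ell:=e^{c(\ell-m)/n}\omega(Z_\ell)$. Kill the process at the first $\ell$ at which $M_\ell>\varepsilon_0$ or $\max_i|W_i^{(\ell)}|_{Z_\ell}>\frac12$, and set $M_k:=0$ for all $k>\ell$. By Lemma~\ref{lem:step}, $(M_\ell)_{\ell\geq m}$ is a non-negative supermartingale for the filtration generated at time $\ell$ by $W^{(m)},\ldots,W^{(\ell-1)}$.

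By \eqref{eq:ville}, the probability that some $M_\ell$ exceeds $\varepsilon_0$ is at most $M_m/\varepsilon_0$. By the first estimate of Lemma~\ref{lem:step}, the probability of being killed at a time $\ell$ with $M_\ell\leq\varepsilon_0$ is at most
\[
\sum_{\ell\geq m}\frac Cn\,e^{-c(\ell-m)/n}\,\E M_\ell\leq CM_m .
\]
If the process is never killed, both assertions hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
In this proof, $K$ denotes quantities of the form $(2n_0/\eta)^{Cn_0}$ with varying universal $C$. Let $p$ be the parameter of Theorem~\ref{thm:wide} for $X=Q$, so that $1\leq p\leq K$. If $n\geq Lp$, then $L\leq n$ and the claim follows from Theorem~\ref{thm:wide}. Otherwise $\min\{L,n\}/n\geq1/p$. It is therefore enough to prove that, with probability at least $1-\eta$,
\begin{equation}\label{eq:goal}
\cR\in\cH\bigl(Q;Kn^{-1/2}e^{-cL/n},K\bigr).
\end{equation}
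Let $\delta:=\eta/6$ and $\varepsilon:=c_*\delta$, with a sufficiently small universal $c_*\in(0,1)$.

\emph{Step 1: the real cube contracts.} By Lemma~\ref{lem:gauss}(d) and \eqref{eq:W0}, $\E\,\omega_+(h_1(Q))\leq2\omega_+(Q)\leq2n_0$. For $\ell\geq1$, the same lemma and conditioning on $g$ give
\[
\E\,\omega_+(h_{\ell+1}(Q))\leq\E\,\omega_+(W^{(\ell)}h_\ell(Q))=\frac{\E\|g\|_2}{\sqrt n}\,\E\,\omega_+(h_\ell(Q)).
\]
By \eqref{eq:chi}, it follows that $\E\,\omega(h_m(Q)-h_m(0))\leq4n_0e^{-c(m-1)/n}$. By Markov's inequality there is a deterministic integer $m$, with $n\leq m\leq Cn\log(2n_0/\eta)$, such that
\begin{equation}\label{eq:real}
\omega\bigl(h_m(Q)-h_m(0)\bigr)\leq\varepsilon/2
\end{equation}
except with probability $\delta$.

\emph{Step 2: the first $m$ layers.} Use the truncated network with $r=1$. By \eqref{eq:W0}, $\|W^{(0)}\|_{2\to2}\leq2/\delta$ except with probability $\delta$, and then $H$ is $(3/\delta)$-Lipschitz. Since $Q+\B\subseteq2\sqrt{n_0}\,\B$, Lemma~\ref{lem:cover}(a) shows that $S:=H(Q+\B)$ has $\rho4^{-j}$-nets with $\rho:=6\sqrt{n_0}/\delta$ and at most $(1+2\cdot4^j)^{2n_0}\leq e^{3n_0(j+1)}$ points. Conditionally on $W^{(0)}$, apply Proposition~\ref{prop:chain} with $3n_0$ in place of $p$. By the bound on $m$, its constant satisfies $1\leq\Gamma\leq K$.

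Put $\varepsilon_1:=\varepsilon n/(2m)\leq\varepsilon/2$. Let $j$ be the least integer with $\Gamma\rho2^{-j}\sqrt{3n_0}\leq\varepsilon_1$, and let $R:=4^{-j}$. Then $1\leq1/R\leq K$. The sets \eqref{eq:U} for $X=Q$ satisfy $U_\ell\subseteq V_{\ell,j}$ for $\ell\geq1$, and $U_0=R\B$. Hence, except with a further probability $\delta$,
\begin{equation}\label{eq:small}
\rad(U_\ell)\leq\varepsilon_1<r,\qquad\omega(U_\ell)\leq\varepsilon_1\qquad(0\leq\ell\leq m).
\end{equation}
Independence and Markov's inequality for the fourth moment give
\[
\Prob\bigl(\omega(U_\ell)\leq\varepsilon_1\text{ and }|W_i^{(\ell)}|_{U_\ell}>\tfrac12\bigr)\leq C\varepsilon_1^4/n^2 .
\]
The sum over $i\in[n]$ and $0\leq\ell<m$ is at most $C\varepsilon\leq\delta$. Outside these events, Lemma~\ref{lem:inactive} shows that $\widetilde h_1,\ldots,\widetilde h_m$ are holomorphic extensions of $h_1,\ldots,h_m$ to $\Omega:=Q+R\B$.

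\emph{Step 3: the remaining layers.} Let $v_m:=h_m(0)$ and $Z_m:=\widetilde h_m(\Omega)-v_m$. Then $Z_m\subseteq(h_m(Q)-h_m(0))+U_m$, so $\omega(Z_m)\leq\varepsilon$ by \eqref{eq:real} and \eqref{eq:small}. All events used so far depend only on $W^{(0)},\ldots,W^{(m-1)}$. Condition on these matrices and apply Proposition~\ref{prop:stable}, which fails with probability at most $C\varepsilon\leq\delta$. On its event, all later preactivations on $\Omega$ have imaginary part in $[-\frac12,\frac12]$. So every $h_\ell$ extends holomorphically to $\Omega$, and $Z_\ell=h_\ell(\Omega)-h_\ell(0)$ for $\ell\geq m$.

Let $V:=\{h_L(x+\zeta)-h_L(x):x\in Q,\ \zeta\in R\B\}$. If $L\leq m$, then $V=U_L$. If $L>m$, then $V\subseteq Z_L-Z_L$. In both cases
\[
\omega(V)\leq2e^{-c(L-m)/n}\leq Ke^{-cL/n}.
\]
The row $w$ is independent of the hidden layers, so $|w|_V\leq\delta^{-1}\sqrt{2/n}\,\omega(V)$ except with probability $\delta$. Lemma~\ref{lem:cauchy} now gives \eqref{eq:goal}. The failure probabilities sum to at most $6\delta=\eta$.
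\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\delta=\eta/5$. Suppose $\xi_0,\xi_1,\ldots$ are independent with the law of $\chi_n^2/n$, and put $\Pi_\ell=\xi_0\cdots\xi_{\ell-1}$. By \eqref{eq:chi}, $\Pi_\ell^{-1/4}e^{-C\ell/n}$ is a supermartingale starting at $1$. Thus \eqref{eq:ville} gives
\begin{equation}\label{eq:prod}
\Prob\bigl(\Pi_\ell\geq\delta^4e^{-C\ell/n}\text{ for all }\ell\bigr)\geq1-\delta .
\end{equation}
Taking $\ell=1$ and $n_0$ in place of $n$, we also get $\chi^2_{n_0}\geq c_\eta n_0$ with probability at least $1-\delta$.

\emph{Step 1: the gradient.} We have $\nabla\cR(0)=wW^{(L-1)}\cdots W^{(0)}$. By rotation invariance, its squared norm has the law of
\[
\frac{2n}{n+1}\,\Pi_L\cdot\frac{2}{n+n_0}\,\chi^2_{n_0}\geq\frac{\Pi_L\,\chi^2_{n_0}}{n}.
\]
The first bound follows, with failure probability at most $2\delta$.

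\emph{Step 2: a pole on the imaginary axis.} Let $v$ be a real unit vector that depends only on $W^{(0)}$ and satisfies $W^{(0)}v\neq0$ almost surely. Put
\[
y_1(t):=tW^{(0)}v,\qquad y_{\ell+1}(t):=W^{(\ell)}\tan y_\ell(t).
\]
For small $t$ we have $\cR(\ii tv)=\ii\,w\tan y_L(t)$. Let $t_*(v)$ be the supremum of all $t>0$ such that $\|y_\ell\|_\infty<\pi/2$ on $[0,t]$ for every $\ell\in[L]$. Then
\begin{equation}\label{eq:tstar}
0<t_*(v)\leq\frac{\pi}{2\|W^{(0)}v\|_\infty}.
\end{equation}

If $y_\ell$ is analytic at $t_*$ and $\|y_\ell(t_*)\|_\infty<\pi/2$, then $y_{\ell+1}$ is analytic at $t_*$. By maximality of $t_*$, there is therefore a first $\ell\in[L]$ such that $y_\ell$ is analytic at $t_*$ and $\|y_\ell(t_*)\|_\infty=\pi/2$. The vector $\tan y_\ell$ has a pole at $t_*$. If $\ell<L$, the almost sure invertibility of $W^{(\ell)}$ makes $y_{\ell+1}$ unbounded on $[0,t_*)$, which is impossible. So $\ell=L$.

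The leading Laurent coefficient of $\tan y_L$ at $t_*$ is a non-zero real vector independent of $w$. Hence $w\tan y_L$, which is analytic on $[0,t_*)$, almost surely has a pole at $t_*$. Its Taylor series at $0$ thus has radius of convergence at most $t_*$. By the Cauchy--Hadamard formula,
\begin{equation}\label{eq:CH}
\limsup_{k\to\infty}\bigl(\|\nabla^k\cR(0)\|/k!\bigr)^{1/k}\geq1/t_*(v)\quad\text{almost surely}.
\end{equation}

\emph{Step 3: the terms $n_0$ and $\log n$.} Let $v$ be the direction of the longest row of $W^{(0)}$, so that $\|W^{(0)}v\|_\infty=\max_i\|W^{(0)}_i\|_2$. The entries of $W^{(0)}$ have variance at least $1/n$. The first row has squared norm at least $c_\eta n_0/n$, except with probability $\delta$. The first column contains an entry with square at least $c_\eta\log(n)/n$, except with probability $\delta$. Indeed, $\max_{i\leq n}g_i^2$ is almost surely positive, and $\max_{i\leq n}g_i^2/\log n\to2$ in probability. By \eqref{eq:tstar},
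\[
1/t_*(v)\geq c_\eta\sqrt{(n_0+\log n)/n}.
\]

\emph{Step 4: the depth.} Let $v=e_1$ and $m=\min\{L,n\}$. Put $\kappa=\delta^4e^{-C}$, with $C$ from \eqref{eq:prod}, and fix $t=\sqrt{8n/(\kappa m)}$. Almost surely all $y_\ell(t)$ are defined and non-zero. Let $q_\ell:=\|y_\ell(t)\|_2^2/n$. The variables
\[
\xi_0:=\frac{n+n_0}{2n}\|W^{(0)}e_1\|_2^2,\qquad \xi_\ell:=\frac{\|y_{\ell+1}(t)\|_2^2}{\|\tan y_\ell(t)\|_2^2}\quad(\ell\geq1)
\]
are independent with the law of $\chi_n^2/n$. We work on the event in \eqref{eq:prod}, where $\Pi_\ell\geq\kappa$ for $\ell\leq m$.

Suppose that $t<t_*(e_1)$. Then $q_\ell<\pi^2/4<5/2$ for $\ell\leq m$. The inequality $\tan^2y\geq y^2+\frac23y^4$ for $|y|<\pi/2$ and Jensen's inequality give $q_{\ell+1}\geq\xi_\ell q_\ell(1+\frac23q_\ell)$. Consequently
\[
\frac{\Pi_{\ell+1}}{q_{\ell+1}}\leq\frac{\Pi_\ell}{q_\ell}-\frac{2\Pi_\ell}{3+2q_\ell}\leq\frac{\Pi_\ell}{q_\ell}-\frac\kappa4\quad(1\leq\ell<m),\qquad \frac{\Pi_m}{q_m}\geq\frac\kappa4 .
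\]
Hence $\Pi_1/q_1\geq\kappa m/4$. On the other hand, $q_1\geq t^2\xi_0/n$ gives $\Pi_1/q_1\leq n/t^2=\kappa m/8$. This contradiction shows that $1/t_*(e_1)\geq\sqrt{\kappa m/(8n)}$.

Inserting Steps 3 and 4 into \eqref{eq:CH} proves the second bound. The total failure probability is at most $5\delta=\eta$.
\end{proof}

\section{Consequences for quasi-Monte Carlo integration and Lipschitz constants}\label{sec:qmc}

The factors $\beta_j$ in \eqref{eq:oldbound} are not small, so that estimate does not give dimension-independent QMC bounds for isotropic Xavier initialization. In Theorem~\ref{thm:wide}, a large width can take the place of coordinate decay.

We use the standard estimate for randomly shifted rank-one lattice rules \cite[Section~5]{DKS}. Let $N$ be prime, $\lambda\in(\frac12,1]$, and let $\gamma_u>0$ be weights. The component-by-component construction gives an $N$-point rule whose root-mean-square error $e_N(f)$ for $\int_Qf$, taken over the shift, satisfies
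\begin{equation}\label{eq:cbc}
e_N(f)\leq\Bigl(\frac2N\sum_{u\neq\emptyset}\gamma_u^\lambda c_\lambda^{|u|}\Bigr)^{1/(2\lambda)}\Bigl(\sum_{u\neq\emptyset}\gamma_u^{-1}\sup_Q|D^uf|^2\Bigr)^{1/2}
\end{equation}
for all smooth $f$. The constant $c_\lambda$ depends only on $\lambda$.

\begin{corollary}[Dimension-independent rate]
Let $p$ be as in Theorem~\ref{thm:wide} for $X=Q$, and suppose $n\geq\max\{Lp,\ n_0^3(L+p+\log n)\}$. For every prime $N$ and $\lambda\in(\frac12,1]$ there is a randomly shifted lattice rule, independent of the network parameters, such that with probability at least $1-\eta$,
\[
e_N(\cR)\leq C_\lambda N^{-1/(2\lambda)}.
\]
The constant $C_\lambda$ depends only on $\lambda$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:wide}, $\sup_Q|D^u\cR|\leq M_u:=\sqrt{|u|!}\,(Cn_0^{-3/2})^{|u|}$. Choose $\gamma_u=(M_u^2c_\lambda^{-|u|})^{1/(1+\lambda)}$ and put $q=2\lambda/(1+\lambda)\in(\frac23,1]$. Both sums in \eqref{eq:cbc} are then at most
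\[
\sum_{u\neq\emptyset}M_u^q\,c_\lambda^{|u|/(1+\lambda)}\leq\sum_{k\geq1}\frac{n_0^k}{k!}(k!)^{q/2}\bigl(C_\lambda n_0^{-3q/2}\bigr)^k\leq\sum_{k\geq1}\frac{C_\lambda^k}{\sqrt{k!}}<\infty. \qedhere
\]
\end{proof}

\begin{corollary}[Lipschitz constants]
In either case of Theorem~\ref{thm:wide}, the Euclidean Lipschitz constant of $\cR$ on $X$ is at most $C\sqrt{p/n}$ with probability at least $1-\eta$. For arbitrary $n$ and $L$, the Lipschitz constant on $Q$ is at most $Kn^{-1/2}e^{-cL/n}$ with probability at least $1-\eta$.
\end{corollary}
\begin{proof}
Both domains are convex, so it suffices to take $k=1$ in \eqref{eq:cauchy}.
\end{proof}

For zero biases, fixed $\eta$ and $n\geq\max\{Lp,n_0^2\}$, Theorem~\ref{thm:lower} shows that the Lipschitz constant on the cube has exact order $\sqrt{n_0/n}$. The corresponding upper bound in \cite{DFZ} is $C\sqrt{n_0}$.

\appendix
\section{Auxiliary results}

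Ville's maximal inequality states that a non-negative supermartingale $(M_\ell)_{\ell\geq0}$ satisfies
\begin{equation}\label{eq:ville}
\Prob\bigl(\sup\nolimits_\ell M_\ell>t\bigr)\leq\E M_0/t\qquad(t>0).
\end{equation}

The operator norm of an $n\times n_0$ standard Gaussian matrix has mean at most $\sqrt n+\sqrt{n_0}$, and it exceeds this value by $t$ with probability at most $e^{-t^2/2}$; see \cite[Section~7.3]{Ver} and \cite[Theorem~5.6]{BLM}. Hence
\begin{equation}\label{eq:W0}
\E\|W^{(0)}\|_{2\to2}\leq2,\qquad\Prob\bigl(\|W^{(0)}\|_{2\to2}>4\bigr)\leq e^{-n-n_0}.
\end{equation}

For fixed $a>-\frac12$, the moment $\E(\chi_n^2/n)^a=(2/n)^a\,\Gamma(n/2+a)/\Gamma(n/2)$ is finite for all $n$ and equals $1+a(a-1)/n+O(n^{-2})$. For $a=\frac12$ it is strictly smaller than $1$ by Jensen's inequality. Therefore, for all $n\in\N$,
\begin{equation}\label{eq:chi}
\E(\chi_n^2/n)^{1/2}\leq1-c/n,\qquad \E(\chi_n^2/n)^{-1/4}\leq e^{C/n}.
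\end{equation}

\begin{lemma}\label{lem:gauss}
Let $U\subseteq\C^N$ be bounded and non-empty.
\begin{enumerate}
\item[(a)] We have $|y|_U\leq\rad(U)\|y\|_2$ and $\rad(U)\leq2\omega(U)$. If $U$ is finite, then $\omega(U)\leq C\rad(U)\sqrt{\log(2|U|)}$.
\item[(b)] For $t>0$, $\Prob(|g|_U>\omega(U)+t\rad(U))\leq e^{-t^2/2}$. In particular, $\E|g|_U^8\leq C\omega(U)^8$.
\item[(c)] The map $\lambda\mapsto\omega(\lambda\odot U)$ is a seminorm on $\R^N$ that is non-decreasing in each $|\lambda_i|$.
\item[(d)] Let $U$ be real. If $\phi:U\to\R^{N'}$ is $M$-Lipschitz, then $\omega_+(\phi(U))\leq M\omega_+(U)$. If $0\in U$, then $\omega(U)\leq2\omega_+(U)$.
\item[(e)] For each $i$, let $\phi_i$ be a complex-valued $\lambda_i$-Lipschitz function on $\{0\}\cup\{u_i:u\in U\}$ with $\phi_i(0)=0$. Then $\phi(u):=(\phi_i(u_i))_i$ satisfies $\omega(\phi(U))\leq8\,\omega(\lambda\odot U)$.
\end{enumerate}
\end{lemma}
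\begin{proof}
Part (a) follows from the Cauchy--Schwarz inequality, the bound $\E|\sum_ig_iu_i|\geq\sqrt{2/\pi}\max\{\|\re u\|_2,\|\im u\|_2\}$, and the usual estimate for a finite Gaussian maximum. Part (b) is Gaussian concentration for Lipschitz functions \cite[Theorem~5.6]{BLM}, combined with (a). The map in (c) is a seminorm that is even in each coordinate, which gives the monotonicity.

The first assertion of (d) is the Sudakov--Fernique inequality \cite[Section~7.2]{Ver}. The second follows from $|g|_U\leq\sup_U\langle g,u\rangle+\sup_U\langle-g,u\rangle$.

For (e) we may add $0$ to $U$. The sets $\re\phi(U)$ and $\im\phi(U)$ contain $0$ and are $1$-Lipschitz images of $\lambda\odot U$, viewed as a subset of $\R^{2N}$. That subset has $\omega_+$ at most $2\omega(\lambda\odot U)$. By (d), each of the two sets has Gaussian width at most $4\omega(\lambda\odot U)$.
\end{proof}

\begin{theorem}[Talagrand \cite{Tal}]\label{thm:T2}
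Let $\nu$ be a probability measure on $\R^n$ with density $f$ with respect to the standard Gaussian measure. There is a coupling of $Y\sim\nu$ and a standard Gaussian vector $Y'$ with $\E\|Y-Y'\|_2^2\leq2\int\log f\,d\nu$.
\end{theorem}

\begin{lemma}\label{lem:cover}
\leavevmode
\begin{enumerate}
\item[(a)] A subset of a ball of radius $R$ in $\R^d$ has an $\varepsilon$-net with at most $(1+2R/\varepsilon)^d$ points.
\item[(b)] If $f_1,\ldots,f_M$ are affine functions on $\R^d$, the vector $(\chara_{\{f_k(x)\geq0\}})_{k\in[M]}$ takes at most $(M+1)^d$ values.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take a maximal $\varepsilon$-separated subset and compare volumes. For (b), choose one point for each value. Add to all $f_k$ a positive constant so small that no value changes at these points and no $f_k$ vanishes there. The points then lie in distinct open cells of an arrangement of at most $M$ hyperplanes. Such an arrangement has at most $\sum_{i\leq d}\binom Mi\leq(M+1)^d$ cells.
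\end{proof}

\end{document}
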